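# Multichannel Sparse Basis Selection: Concavity, Leverage, and Sharp Bounds Independent of the Number of Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

*Minimizing a strictly concave diversity measure subject to $m$ real linear equations selects at most $m$ basis vectors. This fails for complex data and for $r$ simultaneous right-hand sides, where dimension counting allows on the order of $\min(rm,m^2)$ vectors. We determine the true number. Let the measure be $\sum_i g(\|x_i\|)$, with $g$ twice continuously differentiable and concave, $g'>0$, and $c=\inf_t(-tg''/g')$. If $c>0$, every local minimizer selects at most $m+(m-1)/c$ vectors, for every dictionary and every $r$, and the constant $1+1/c$ is asymptotically exact over all $r$. If $c=0$, there are strict local minimizers that select at least $m^2/4$ vectors. For the $p$-norm-like measure with $0<p<1$, global minimizers select at most $m(2-p)/(2-2p)$ vectors. Gaussian dictionaries with identity right-hand side attain this constant. A randomized affine scaling algorithm reduces any solution to this size, plus one, without increasing its expected $p$-norm-like diversity. Linear bounds are also proved for normalized entropy measures.*

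**Keywords:** Sparse Basis Selection; Multiple Measurement Vectors; Diversity Measures; Concave Minimization; Leverage; Affine Scaling; Representer Theorems.

# 1 INTRODUCTION

In array processing, biomagnetic imaging, and multi-output regression, several signals must be represented by one common subset of a dictionary. The constraint is

$$AX=B, \tag{1}$$

where $A\in\mathsf F^{m\times n}$ has columns $a_i$, $B\in\mathsf F^{m\times r}$ holds $r$ *channels*, and $\mathsf F$ is $\mathsf R$ or $\mathsf C$. The vector $a_i$ is selected when the row $x_i$ of $X$ is nonzero. To select few vectors, one minimizes a *diversity measure* of the row norms,

$$d(X)=D(\|x_1\|,\dots,\|x_n\|). \tag{2}$$

The standard choice is the $p$-norm-like measure $d_p(X)=\sum_i\|x_i\|^p$, which is used by the multichannel FOCUSS algorithm [6]. See [20, 7, 18] for related formulations.

For one real channel, Kreutz-Delgado and Rao [14] explained why this approach works. A concave, sign invariant measure is concave on each orthant, so its minimum is attained at a basic solution, which has at most $m$ nonzero entries. They applied this principle to signomial and entropy measures, and built an affine scaling algorithm on a factorization of the gradient.

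The principle does not survive a second channel, or the passage to complex data. A row can then rotate as well as change length, and the measure is *convex* in the rotational directions. The available substitutes are dimension counts of Carathéodory type. Over $\mathsf R$ they give $rm$ selected vectors, as in general representer theorems [5], or $m(m+1)/2$, as in optimal design [17]. Quadratic bounds of the same kind govern the width of multi-output networks trained with weight decay [13, 19], where the quadratic order is known to be necessary [13]. These counts do not distinguish $d_{1/2}$ from $d_1$. We know of no earlier bound for multichannel minimizers that is linear in $m$ uniformly in $r$.

This paper shows that the amount of concavity decides the matter, and finds the exact constants. There are three contributions.

1. We prove one inequality that limits the support of a local minimizer in terms of the curvature of the measure. For separable measures it leads to a dichotomy: the largest support is either $(1+1/c+o(1))m$ or at least $m^2/4$.
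2. We bound the support of global minimizers, and show that Gaussian dictionaries attain the bound for $d_p$.
3. We give a randomized pivoting algorithm that reaches the global bound for $d_p$, plus one, from any solution.

For $d_p$ the picture is as follows. The entries are the largest possible supports over all real dictionaries, data, and numbers of channels, as $m\to\infty$ with $p$ fixed.

| Setting | Local minimizers | Global minimizers |
|---|---|---|
| One real channel, $0<p<1$ [14] | $m$ | $m$ |
| Any number of channels, $0<p<1$ | $\left(\frac{2-p}{1-p}+o(1)\right)m$ | $\left(\frac{2-p}{2-2p}+o(1)\right)m$ |
| Any number of channels, $p=1$ (unique minimizers) | $\Theta(m^2)$ | $\Theta(m^2)$ |

The proofs combine the scaling matrix of [14] with statistical leverage. Leverage and rank-one updates also underlie spectral sparsification [3], subset selection [2], and volume sampling [8, 16]. Those works *construct* a small subset that *approximates* a given one. Here the subject is the exact minimizers, and every one of them is shown to be sparse.

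Section 2 introduces the measures and the scaling matrix. Section 3 treats local minima and Section 4 global minima. Section 5 presents the algorithm and two consequences of the bounds, and Section 6 concludes. The Gaussian calculation is in the appendix.

# 2 THE MEASUREMENT OF MULTICHANNEL DIVERSITY

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, $t_i=\|x_i\|$, and $X\neq0$. The support of $X$ is $S=\{i:t_i>0\}$, its size is $s$, and $m_S=\operatorname{rank}A_S\le m$. For $i\in S$ we put $u_i=x_i/t_i$. The superscripts $*$ and $+$ denote the adjoint and the pseudoinverse.

## 2.1 Measures and Inequality Aversion

**Definition 1** (Local Minimizer) *A solution $X$ of (1) is a* local minimizer *if it locally minimizes $d$ among the solutions with the same support.*

This is weaker than the usual notion, so our upper bounds cover the usual notion too. It also makes sense for measures that are singular at zero, such as the Gaussian entropy, when sums are restricted to $S$. Our examples of local minimizers have full support, where the two notions agree.

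A minimizer of $\mathcal L(AX)+d(X)$, for any loss $\mathcal L$, minimizes $d$ subject to (1) with $B=AX$. All upper bounds below therefore apply to regularized problems as well.

**Definition 2** (Aversion) *A separable measure $d(X)=\sum_i g(t_i)$ is* regular *if $g\in C^2(0,\infty)$, $g'>0$, and $g''\le0$. Its* aversion *is*

$$c=\inf_{t>0}c(t),\qquad c(t)=-\frac{t\,g''(t)}{g'(t)} .$$

This is the inequality aversion of Atkinson [1]. It equals $1-p$ for $g(t)=\operatorname{sgn}(p)t^p$ with $p\le1$, $p\ne0$, and it equals $1$ for the Gaussian entropy $g(t)=\log t^2$. A signomial $\sum_j\omega_j\operatorname{sgn}(p_j)t^{p_j}$, with $\omega_j>0$ and nonzero $p_j\le p<1$, has aversion at least $1-p$. The function $\log(1+t)$ is strictly concave but has aversion zero.

## 2.2 The Scaling Matrix and Leverage

Regard $D$ as a function of $(t_i)_{i\in S}$, and assume that it is $C^2$ near the point considered. The *scaling matrix* is

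$$\Pi=\operatorname{diag}(\pi_i)_{i\in S},\qquad \pi_i=\frac1{t_i}\frac{\partial D}{\partial t_i}.$$

The feasible perturbations supported on $S$ form the real vector space $\mathcal N=\{H\in\mathsf F^{S\times r}:A_SH=0\}$. The *radial part* of $H$ is the vector $\rho$ with entries $\rho_i=\operatorname{Re}\langle h_i,u_i\rangle$. We have

$$\|x_i+\varepsilon h_i\|=t_i+\varepsilon\rho_i+\frac{\varepsilon^2}{2t_i}\left(\|h_i\|^2-\rho_i^2\right)+O(\varepsilon^3).$$

Hence a local minimizer satisfies, for every $H\in\mathcal N$,

$$\sum_i\pi_it_i\rho_i=0, \tag{3}$$

$$\sum_i\pi_i\left(\|h_i\|^2-\rho_i^2\right)+\rho^TD''\rho\ \ge\ 0 . \tag{4}$$

Conversely, (3) together with strict inequality in (4) for all $H\ne0$ gives a strict local minimizer.

The classical counts use only purely radial perturbations. Suppose that $d$ is regular with $g''<0$. A real linear relation $\sum_i\xi_ia_ix_i=0$ gives a perturbation $h_i=\xi_ix_i$ that violates (4). So the $m\times r$ matrices $a_ix_i$ are independent over $\mathsf R$, and $s\le rm$ when $\mathsf F=\mathsf R$. By (3), $\pi_ix_i=a_i^*Y$ for some matrix $Y$. The matrices $a_ia_i^*$ are then independent too, so $s\le m(m+1)/2$ over $\mathsf R$ and $s\le m^2$ over $\mathsf C$.

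To do better we use perturbations that are only partly radial, and measure how radial they can be.

**Definition 3** (Leverage) *Let $W=\operatorname{diag}(w_i)_{i\in S}$ be positive definite, and let $Q$ be the orthogonal projection onto the nullspace of $A_SW^{-1/2}$. The* leverage *of $i$ for the weights $w$ is*

$$\lambda_i=1-Q_{ii}=w_i^{-1}a_i^*\left(A_SW^{-1}A_S^*\right)^+a_i .$$

Leverages lie in $[0,1]$ and sum to $m_S$.

**Lemma 1** (The Radial Map) *Give $\mathcal N$ the norm $\|H\|_w^2=\sum_iw_i\|h_i\|^2$, and define $T:\mathcal N\to\mathsf R^S$ by $(TH)_i=\sqrt{w_i}\,\rho_i$. Then $K=TT^*$ satisfies*

$$0\preceq K\preceq I,\qquad K_{ii}=1-\lambda_i,\qquad \operatorname{tr}K=s-m_S .$$

**Proof.** Since $|\rho_i|\le\|h_i\|$, the map $T$ is a contraction. The map $H\mapsto W^{1/2}H$ is an isometry of $\mathcal N$ onto the matrices whose columns lie in the range of $Q$. Under this isometry $T^*\mathbf e_i$ corresponds to the rank-one matrix $(Q\mathbf e_i)u_i$, whose squared norm is $Q_{ii}$. ■

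The trace of $K$ does not depend on $r$ or on the directions $u_i$. This is why the number of channels drops out of everything that follows.

# 3 SPARSITY OF LOCAL MINIMA

## 3.1 The Curvature Inequality

The first theorem needs neither separability nor monotonicity. It also allows concavity to fail in $\nu$ directions. The case $\nu=1$ corresponds to the almost concave measures of [14].

**Theorem 1** (Curvature Inequality) *Let $X$ be a local minimizer. Suppose that there are numbers $v_i>0$ and a subspace $\mathcal U\subset\mathsf R^S$ of codimension at most $\nu$ such that $\rho^TD''\rho\le-\sum_iv_i\rho_i^2$ for all $\rho\in\mathcal U$. Then*

$$\sum_{i\in S}\frac{v_i}{v_i+\max(\pi_i,0)}\ \le\ m_S+\nu . \tag{5}$$

**Proof.** Fix $\varepsilon>0$ and apply Lemma 1 with $w_i=\max(\pi_i,\varepsilon)$. Let $E=\operatorname{diag}(1+v_i/w_i)$. Replacing $\pi_i$ by $w_i$ can only increase the left side of (4). Therefore

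$$\|E^{1/2}TH\|^2=\sum_i(w_i+v_i)\rho_i^2\ \le\ \|H\|_w^2$$

for all $H\in\mathcal N$ with $\rho\in\mathcal U$. These $H$ form a subspace of codimension at most $\nu$, so $E^{1/2}T$ has at most $\nu$ singular values greater than one.

It follows that $E^{1/2}KE^{1/2}-I$ has at most $\nu$ positive eigenvalues. By Sylvester's law of inertia the same is true of $K-E^{-1}$. Each eigenvalue of $K-E^{-1}$ is at most one, because $K\preceq I$. Hence

$$s-m_S=\operatorname{tr}K\le\operatorname{tr}E^{-1}+\nu=\sum_i\frac{w_i}{w_i+v_i}+\nu .$$

Rearrange and let $\varepsilon\to0$. ■

## 3.2 Separable Measures

**Theorem 2** (Positive Aversion Gives Linear Sparsity) *Let $d$ be regular with aversion $c>0$. For all $\mathsf F,n,r,A,B$, every local minimizer satisfies*

$$s\ \le\ m_S+\frac{m_S-1}{c}. \tag{6}$$

*Every selected vector has leverage at least $c/(1+c)$ for the weights $\pi$.*

**Proof.** Here $\pi_i=g'(t_i)/t_i>0$ and $g''(t_i)\le-c\pi_i$. Take $w=\pi$ in Lemma 1. Condition (4) gives $(1+c)\|TH\|^2\le\|H\|_w^2$, that is, $K\preceq I/(1+c)$. The diagonal entries give the leverage bound.

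By (3), the nonzero vector $(\sqrt{\pi_i}\,t_i)_i$ is orthogonal to the range of $T$, so $K$ is singular. Thus $s-m_S=\operatorname{tr}K\le(s-1)/(1+c)$, which is (6). ■

In particular, $s\le m+(m-1)/(1-p)$ for $d_p$ and for signomials with exponents at most $p<1$. For the Gaussian entropy, $s\le2m-1$.

The next theorem shows that the aversion is exactly the right parameter. Let $N_d(m)$ be the largest support of a local minimizer, over all $n$, $r$, $B$, and all real $A$ of rank at most $m$.

**Theorem 3** (Dichotomy) *Let $d$ be regular with aversion $c$.*

1. *If $c>0$, then $\lim_{m\to\infty}N_d(m)/m=1+1/c$.*
2. *If $c=0$, then $N_d(m)\ge\lfloor(m+1)^2/4\rfloor$ for every $m$.*

*The lower bounds are realized by strict local minimizers.*

**Proof.** Fix $t>0$ and integers $1\le k\le r$ and $J\ge1$ with

$$(1+c(t))\,(1-k/r)<1 . \tag{7}$$

A constant vector is majorized by every vector with the same sum. By Horn's theorem [12] there is therefore a real $k\times r$ matrix $V$ with orthonormal rows such that $V^TV$ has constant diagonal $k/r$.

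Let $X$ consist of $J$ square blocks $X_1,\dots,X_J$ of order $r$, subject to

$$\sum_jX_j=JtI,\qquad V(X_j-X_J)=0\quad(j<J).$$

This is a system (1) with $n=rJ$ and $r+k(J-1)$ equations. The choice $X_j=tI$ is a solution with full support.

Let $H=(H_j)$ be a feasible perturbation. Then $\sum_jH_j=0$ and all the products $VH_j$ are equal, so $VH_j=0$ for each $j$. The radial parts are the diagonal entries of the blocks. They sum to zero, so (3) holds.

The $a$th column of $H_j$ lies in the range of the projection $I-V^TV$. By the Cauchy–Schwarz inequality,

$$(H_j)_{aa}^2\le(1-k/r)\,\|H_j\mathbf e_a\|^2 .$$

The left side of (4) is therefore

$$\frac{g'(t)}t\Big(\|H\|^2-(1+c(t))\sum_i\rho_i^2\Big)\ \ge\ \frac{g'(t)}t\Big(1-(1+c(t))(1-k/r)\Big)\|H\|^2 .$$

By (7) this is positive for $H\ne0$. So the solution is a strict local minimizer with $s=rJ$.

If $c>0$, condition (7) can be met for every rational $r/k\in[1,1+1/c)$. Taking $J=\lfloor(m-r)/k\rfloor+1$ gives $\liminf N_d(m)/m\ge r/k$. Theorem 2 gives the matching upper bound.

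If $c=0$, take $k=1$, $r=\lfloor(m+1)/2\rfloor$, and $J=m+1-r$, and choose $t$ with $c(t)$ small enough for (7). ■

For $k=1$ the constraints prescribe the row and column sums of an $r\times J$ table. This is the bipartite structure that appears in the quadratic lower bound of [13]. That case also shows that the classical count $rm$ is asymptotically exact for each fixed $r<1+1/c$. Beyond that point, further channels cannot raise the support above (6).

The form of (6) is exact for finite $m$ as well. Let the $s>m$ columns of $A$ be an equiangular tight frame with $AA^*=I$, and let $X$ be a positive multiple of $A^*$, with common row norm $t$. Then (3) holds, and $K_{il}=-(s/m)|a_i^*a_l|^2$ is constant for $i\ne l$. So the eigenvalues of $K$ are $0$ and $(s-m)/(s-1)$. Hence $X$ is a strict local minimizer whenever $s<m+(m-1)/c(t)$.

## 3.3 Entropy Measures

The normalized entropies studied in [14] are scale invariant, and they are neither separable nor monotone. For a probability vector $\tilde t$, let $H_\alpha(\tilde t)=(1-\alpha)^{-1}\log\sum_i\tilde t_i^{\,\alpha}$ be the Rényi entropy and $H_1$ the Shannon entropy.

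**Corollary 1** (Normalized Entropies) *For all $\mathsf F,n,r,A,B$, every local minimizer satisfies the following.*

1. *For $D=H_\alpha(t/\sum_l t_l)$ with $0<\alpha<1$: $\ s\le(m+1)\frac{2-\alpha}{1-\alpha}$.*
2. *For $D=H_\alpha(t^2/\sum_l t_l^2)$ with $0<\alpha<\frac12$: $\ s\le(m+1)\frac{2-2\alpha}{1-2\alpha}$.*
3. *For $D=H_1(t/\sum_l t_l)$: the effective number of selected vectors satisfies $e^{D}\le\frac4e(m+1)$.*

**Proof.** Parts 1 and 2 concern

$$D=\frac{\log Z-\alpha\log\sum_lt_l^\beta}{1-\alpha},\qquad Z=\sum_lt_l^{p},\qquad p=\alpha\beta<1,$$

with $\beta=1$ and $\beta=2$ respectively. Let $\mathcal U=\{\rho:\sum_it_i^{\beta-1}\rho_i=0\}$. On $\mathcal U$, the Hessian of $-\log\sum_lt_l^\beta$ is negative semidefinite. The Hessian of $\log Z$ is at most $-p(1-p)\operatorname{diag}(t_i^{p-2})/Z$. So Theorem 1 applies with $\nu=1$ and

$$v_i=\frac{p(1-p)\,t_i^{p-2}}{(1-\alpha)Z},\qquad \pi_i\le\frac{p\,t_i^{p-2}}{(1-\alpha)Z}=\frac{v_i}{1-p}.$$

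Every term in (5) is then at least $(1-p)/(2-p)$.

For part 3, rescale $X$ and $B$ so that $\sum_it_i=1$. On $\mathcal U=\{\sum_i\rho_i=0\}$ we have $\rho^TD''\rho=-\sum_i\rho_i^2/t_i$. So we may take $v_i=1/t_i$, and then $\pi_i/v_i=-\log y_i$, where $y_i=t_ie^{D}$. For all $y>0$,

$$\frac1{1+\max(-\log y,0)}\ \ge\ \frac e4\,y\,(1-\log y).$$

For $y\ge1$ this follows from $y(1-\log y)\le1$. For $y=e^{-z}<1$ it follows from $(1+z)^2e^{-z}\le4/e$. Since $\sum_iy_i=e^D$ and $\sum_iy_i\log y_i=0$, inequality (5) gives $(e/4)e^D\le m+1$. ■

# 4 SPARSITY OF GLOBAL MINIMA

A global minimizer must also withstand the deletion of a row. For $d_p$ this halves the constant. Given $0<p<1$, put

$$q=\frac p{2-p},\qquad \lambda_*=1-q,\qquad C_p=\frac1{\lambda_*}=\frac{2-p}{2-2p}.$$

**Theorem 4** (Global Minimizers) *Let $d(X)=\sum_ig(t_i)$, where $g$ is concave on $[0,\infty)$, differentiable on $(0,\infty)$, and $g(0)=0$. Suppose that $0<t\,g'(t)\le p\,g(t)$ for all $t>0$, with $p<1$. Then, at every global minimizer, each selected vector has leverage at least $\lambda_*$ for the weights $\pi$. Consequently, for all $\mathsf F,n,r,A,B$,*

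$$s\le C_p\,m_S . \tag{8}$$

**Proof.** Take $w=\pi$ in Definition 3, and fix $i\in S$. There is nothing to prove if $Q_{ii}=0$. Otherwise let

$$z=\frac{\sqrt{\pi_i}}{Q_{ii}}\,\Pi^{-1/2}Q\mathbf e_i .$$

Then $A_Sz=0$, $z_i=1$, and $\sum_l\pi_l|z_l|^2=\pi_i/Q_{ii}$. The perturbation $h_l=-z_lx_i$ is feasible, and it deletes row $i$.

For every $\tau\ge0$, concavity gives

$$g(\tau)\le g(t_l)+g'(t_l)(\tau-t_l)\le g(t_l)+\frac{\pi_l}2(\tau^2-t_l^2).$$

Apply this to the rows $l\ne i$. By (3), $\sum_{l\ne i}\pi_l\operatorname{Re}\langle x_l,h_l\rangle=\pi_it_i^2$. Also $\sum_{l\ne i}\pi_l\|h_l\|^2=\pi_it_i^2(1/Q_{ii}-1)$. Therefore

$$0\le d(X+H)-d(X)\le-g(t_i)+\frac{t_i\,g'(t_i)}2\Big(1+\frac1{Q_{ii}}\Big).$$

The hypothesis on $g$ now gives $1+1/Q_{ii}\ge2/p$, that is, $Q_{ii}\le q$. Thus $\lambda_i\ge\lambda_*$. Summing over $i\in S$ proves (8). ■

If $p<2/(m+2)$, then (8) gives $s<m_S+1$. In this range the conclusion of [14] is recovered in full: the selected vectors are linearly independent, for complex data and any number of channels.

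For fixed $p$, the constant $C_p$ cannot be improved, and it describes a typical dictionary. With $B=I$, the problem is to find a generalized inverse of least diversity, a question studied for convex norms in [9].

**Theorem 5** (Gaussian Dictionaries Attain the Bound) *Fix $0<p<1$. Let $A$ be $m\times n$ with independent $N(0,1/m)$ entries, where $n\ge C_pm$ and $\log n=o(m)$. Let $B=I_m$. For every $\theta<C_p$, with probability tending to one as $m\to\infty$, every global minimizer of $d_p$ subject to (1) satisfies*

$$\theta m<s\le C_pm .$$

The proof is in the appendix. It uses the following function, which also drives the algorithm of the next section.

**Lemma 2** (The Cost of Leverage) *Let $\psi(\lambda)=(\lambda/(1-\lambda))^q$. On $(0,1)$, the ratio $\psi(\lambda)/\lambda$ has its unique minimum at $\lambda_*$, where it equals $\mu=C_p(C_p-1)^{-q}$.*

**Proof.** The logarithmic derivative of the ratio is $(\lambda-\lambda_*)/(\lambda(1-\lambda))$. ■

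# 5 AN ALGORITHM FOR MULTICHANNEL BASIS SELECTION

## 5.1 Randomized Leverage Pivoting

With one real channel, any solution can be pivoted to a basic solution without increasing a concave measure. We give a multichannel counterpart for $d_p$, $0<p<1$.

For weights $\gamma\ge0$, let $\Gamma=\operatorname{diag}(\gamma)$ and $M=A\Gamma A^*$. The affine scaling step of [14, 6] is

$$X(\gamma)=\Gamma A^*M^+B, \tag{9}$$

and the leverages are $\lambda_i=\gamma_ia_i^*M^+a_i$. When the range of $B$ lies in that of $M$, the matrix (9) minimizes $\sum_it_i^2/\gamma_i$ among solutions of (1) supported on the support of $\gamma$. The minimum value is $\operatorname{tr}(B^*M^+B)$.

Given a solution $X$, the algorithm is as follows.

1. Set $\gamma_i=t_i^{2-p}$.
2. While more than $C_pm+1$ weights are positive, choose an index $i$ of least leverage $\lambda$ among them. With probability $\lambda/\lambda_*$, multiply $\gamma_i$ by $\dfrac{\lambda_*(1-\lambda)}{\lambda(1-\lambda_*)}$. Otherwise set $\gamma_i=0$.
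3. Return $X'=X(\gamma)$.

Each pivot moves one leverage either to $\lambda_*$ or to zero, and preserves its mean. The use of a martingale of inverse matrices is modeled on reverse iterative volume sampling [8], which deletes columns but does not reweight them.

**Theorem 6** (Lossless Sparsification in Expectation) *The output $X'$ solves (1), has at most $C_pm+1$ nonzero rows, and satisfies $\mathsf E\,d_p(X')\le d_p(X)$. The expected number of pivots is at most $n+C_pm(1+\log n)$, and each pivot is a rank-one update of $M^+$.*

**Proof.** Define

$$F(\gamma)=\frac p2\operatorname{tr}(B^*M^+B)+\Big(1-\frac p2\Big)\sum_i\gamma_i^q .$$

The weighted arithmetic–geometric mean inequality gives $t^p\le\frac p2t^2/\gamma+(1-\frac p2)\gamma^q$, with equality at $\gamma=t^{2-p}$. Hence $F\le d_p(X)$ initially, and $d_p(X(\gamma))\le F(\gamma)$ whenever (9) is feasible.

Suppose that $s>C_pm+1$ weights are positive. The chosen index has $\lambda\le m/s<\lambda_*<1$. If $a_i=0$, it is deleted and $F$ decreases. Otherwise, since $\lambda<1$, the vector $a_i$ lies in the range of $M_0=M-\gamma_ia_ia_i^*$. The pivot therefore leaves the range of $M$ unchanged, and (9) remains feasible.

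Put $\kappa=a_i^*M_0^+a_i$. The Sherman–Morrison formula on the range of $M$ gives

$$\lambda=\frac{\gamma_i\kappa}{1+\gamma_i\kappa},\qquad M^+=M_0^+-\frac{\lambda}{\kappa}\,M_0^+a_ia_i^*M_0^+,\qquad \gamma_i^q=\kappa^{-q}\psi(\lambda).$$

So $M^+$ is affine in $\lambda$, and the pivot preserves its conditional mean. By Lemma 2, the conditional mean of the new value of $\gamma_i^q$ is

$$\frac\lambda{\lambda_*}\,\kappa^{-q}\psi(\lambda_*)\ \le\ \kappa^{-q}\psi(\lambda).$$

Thus $F$ is a nonnegative supermartingale.

A pivot deletes a weight with probability at least $1-C_pm/s$. The expected number of pivots is therefore at most

$$\sum_{C_pm+1<s\le n}\Big(1+\frac{C_pm}{s-C_pm}\Big)\le n+C_pm(1+\log n).$$

In particular the algorithm stops almost surely. Fatou's lemma gives $\mathsf E\,d_p(X')\le\mathsf E\,F\le d_p(X)$. ■

The algorithm is not claimed to find a global minimizer. By Theorem 5, however, the constant $C_p$ cannot be lowered for any procedure that does not increase $d_p$.

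## 5.2 Discussion

The bounds have a cost as well as a benefit. The convex measure $d_1$ has aversion zero, so the example in Theorem 3 is its unique global minimizer, with about $m^2/4$ active rows. By Theorem 2, a solution with more than $m+(m-1)/(1-p)$ active rows is never even a local minimizer of $d_p$. Thus $d_p$ with $p<1$ cannot resolve many more sources than sensors, however many snapshots are taken.

The benefit appears in the width of trained networks. Weight decay on parallel branches of depth $L$ is known to induce the exponent $p=2/L$ [21]. For $L=2$, the width bounds that are independent of the number of outputs are quadratic in the number of samples [13, 19]. One more layer makes them linear.

**Corollary 2** (Parallel Networks) *Let $L\ge3$, and let $\phi(\xi;\theta)$ be real valued with $\phi(\xi;\sigma\theta)=\sigma^{L-1}\phi(\xi;\theta)$ for $\sigma\ge0$. Let $f=\sum_j\phi(\cdot\,;\theta_j)\,b_j$ be a finite sum with $b_j\in\mathsf R^r$. Consider the objective*

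$$\mathcal L\big(f(\xi_1),\dots,f(\xi_N)\big)+\sum_j\big(\|\theta_j\|^2+\|b_j\|^2\big),$$

*for any real-valued loss $\mathcal L$. The number of branches with $\theta_j\ne0$ and $b_j\ne0$ is at most $N+(N-1)L/(L-2)$ at every local minimizer, and at most $N(L-1)/(L-2)$ at every global minimizer.*

**Proof.** For each such branch write $\theta_j=\sigma_j\hat\theta_j$ with $\|\hat\theta_j\|=1$. Put $x_j=\sigma_j^{L-1}b_j$ and $A_{kj}=\phi(\xi_k;\hat\theta_j)$. The outputs on the data are $AX$, and the penalty of the branch is $\sigma_j^2+\|x_j\|^2\sigma_j^{2-2L}$.

For fixed $x_j\neq0$, this penalty has a single critical point in $\sigma_j>0$. It is a minimum, it depends continuously on $x_j$, and its value is $c_L\|x_j\|^{2/L}$ for a constant $c_L>0$. A zero row can be realized at no cost. Hence a local or global minimizer of the objective gives, respectively, a local or global minimizer of $d_{2/L}$ subject to fixed $AX$. Apply Theorems 2 and 4 with $m=N$. ■

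# 6 CONCLUSIONS

With one real channel, strict concavity is enough for sparsity and its amount is irrelevant. With arbitrarily many channels, the amount is what matters. A regular separable measure has local minimizers of linear size exactly when its aversion $c$ is positive, and the asymptotic constant is then $1+1/c$. For $d_p$ with $0<p<1$, the constant for global minimizers is half as large, and randomized pivoting attains it without loss in expectation. Both bounds come from one fact: a vector with low leverage for the scaling matrix can be shrunk, enlarged, or removed at a profit.

Several questions remain. Our sharpness results let $r$ be large. We have not determined the exact constant for a fixed $r\ge1+1/c$, or for global minimizers with fixed $r$, including one complex channel. Theorem 5 concerns $d_p$ only, so Theorem 4 may not be sharp for other measures. We do not claim that the entropy constants in Corollary 1 are optimal.

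# APPENDIX

**Proof of Theorem 5.** The upper bound is Theorem 4. For the lower bound we may assume $1<\theta<C_p$. We show that, with high probability, every solution with $s\le\theta m$ has larger diversity than one explicit solution.

Hölder's inequality gives

$$d_p(X)^{2/p}\le\Big(\sum_it_i^2/\gamma_i\Big)\Big(\sum_i\gamma_i^q\Big)^{1/q}, \tag{10}$$

with equality when $\gamma_i$ is proportional to $t_i^{2-p}$. Note that $1+1/q=2/p$.

*A good solution.* Let $\gamma_i=1$ on the first $s_0=\lceil C_pm\rceil$ indices, and $\gamma_i=0$ elsewhere. Each diagonal entry of $M^{-1}$ is distributed as $m/\chi^2_{s_0-m+1}$, so $m^{-1}\operatorname{tr}M^{-1}\to1/(C_p-1)$ in probability. Applying (10) to the solution (9) gives

$$\big(m^{-1}\min d_p\big)^{2/p}\le\frac{C_p^{1/q}}{C_p-1}+o(1)=\mu^{1/q}+o(1) \tag{11}$$

in probability, with $\mu$ as in Lemma 2.

*Reduction to weights.* Let $X$ be a solution with $s\le\theta m$. Choose $\gamma_i$ proportional to $t_i^{2-p}$, with $\sum_i\gamma_i^q=m$. Since $AX=I$, the matrix $M(\gamma)$ is invertible, and $\sum_it_i^2/\gamma_i\ge\operatorname{tr}M(\gamma)^{-1}$. Equality in (10) then gives

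$$\big(m^{-1}d_p(X)\big)^{2/p}\ge m^{-1}\operatorname{tr}M(\gamma)^{-1}. \tag{12}$$

Let $\varepsilon>0$ and an integer $J$ be constants, to be chosen below. Define

$$R(\gamma)=(M(\gamma)+\varepsilon I)^{-1},\qquad f(\gamma)=m^{-1}\operatorname{tr}R(\gamma).$$

Form $\hat\gamma$ by deleting the weights that exceed $J$ and rounding the others up to multiples of $1/J$. At most $mJ^{-q}$ weights are deleted, and each deletion raises $\operatorname{tr}R$ by at most $1/\varepsilon$. Rounding up lowers $\operatorname{tr}R$. Hence

$$m^{-1}\operatorname{tr}M(\gamma)^{-1}\ge f(\hat\gamma)-J^{-q}/\varepsilon . \tag{13}$$

The vector $\hat\gamma$ lies in the deterministic set $\mathcal G$ of vectors with entries in $\{0,1/J,\dots,J\}$, at most $\theta m$ nonzero entries, and

$$\sum_i\hat\gamma_i^q\le m(1+\theta J^{-q}).$$

This set has at most $(n(J^2+1))^{\theta m}=e^{o(m^2)}$ elements.

*Concentration.* Fix $\hat\gamma\in\mathcal G$. The gradient of $f(\hat\gamma)$ with respect to $A$ is $-(2/m)R^2A\hat\Gamma$. The operator norm of $R^2A\hat\Gamma^{1/2}$ is at most $\varepsilon^{-3/2}$, so the gradient has Frobenius norm at most $2\sqrt{J/(m\varepsilon^3)}$. Gaussian concentration for Lipschitz functions [4, Theorem 5.6] gives, for $\delta>0$,

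$$\mathsf P\big(f(\hat\gamma)<\mathsf Ef(\hat\gamma)-\delta\big)\le\exp\big(-\delta^2\varepsilon^3m^2/(8J)\big).$$

By a union bound, with probability tending to one,

$$f(\hat\gamma)\ge\mathsf Ef(\hat\gamma)-\delta\quad\text{for all }\hat\gamma\in\mathcal G. \tag{14}$$

*The expectation.* We use a one-sided form of the Marčenko–Pastur equation [15]. Fix $\hat\gamma\in\mathcal G$ and put $b=\mathsf Ef(\hat\gamma)+1/(\varepsilon m)$. Let $R_i$ be $R$ with the $i$th weight deleted, and let $\zeta_i=a_i^TR_ia_i$. Since $R_i$ is independent of $a_i$, we have $\mathsf E\zeta_i=m^{-1}\mathsf E\operatorname{tr}R_i\le b$. By the Sherman–Morrison formula,

$$m-\varepsilon\operatorname{tr}R=\operatorname{tr}(MR)=\sum_i\frac{\hat\gamma_i\zeta_i}{1+\hat\gamma_i\zeta_i}.$$

Each term on the right is concave and nondecreasing in $\zeta_i$. So Jensen's inequality shows that the numbers $y_i=\hat\gamma_ib/(1+\hat\gamma_ib)$ satisfy

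$$\sum_iy_i\ge m(1-\varepsilon b),\qquad \sum_i\psi(y_i)=b^q\sum_i\hat\gamma_i^q\le b^qm(1+\theta J^{-q}). \tag{15}$$

Choose $y_0\in(\lambda_*,1/\theta)$. By Lemma 2, $\eta=\inf_{y_0\le y<1}(\psi(y)-\mu y)$ is positive, and

$$\psi(y)\ge\mu y+\eta(y-y_0)\qquad(0\le y<1).$$

Sum this over the at most $\theta m$ indices with $\hat\gamma_i>0$, and use (15). With $\Delta=\eta(1-\theta y_0)>0$, we obtain

$$b^q(1+\theta J^{-q})\ge\mu+\Delta-(\mu+\eta)\,\varepsilon b . \tag{16}$$

*Choice of constants.* Fix $b_0$ with $\mu<b_0^q<\mu+\Delta$, and let $\delta=(b_0-\mu^{1/q})/4$. Choose $\varepsilon$ small, and then $J$ large, so that (16) fails for every $b\le b_0$ and so that $J^{-q}/\varepsilon\le\delta$. These choices depend only on $p$ and $\theta$.

Then $b>b_0$ for every $\hat\gamma\in\mathcal G$. For large $m$ this gives $\mathsf Ef(\hat\gamma)\ge b_0-\delta$. Combining (12), (13), and (14), with probability tending to one every solution with $s\le\theta m$ satisfies

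$$\big(m^{-1}d_p(X)\big)^{2/p}\ge b_0-3\delta=\mu^{1/q}+\delta .$$

By (11), with probability tending to one no such solution is a global minimizer. ■
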